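# The Exact Worst-Case Rate of Generalized Policy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized policy update moves the logits of a softmax policy in a direction that need not be a gradient. Kumar et al. proved that such updates converge to an optimal policy if they preserve the order of the critic's values and a fraction $c$ of its action gaps. Their theorem gives no rate, and the uniform rates known for natural policy gradient rely on its mirror descent structure. In this paper, we determine the rate of the whole family. For updates with range $B$ and discount factor $\gamma$, the worst-case error after $k$ iterations is

$$(1+o(1))\,\frac{\sqrt\gamma}{1-\gamma}\,\frac Bc\,\exp\Big(-\sqrt{2\log(1/\gamma)\log k}\Big).$$

The upper bound holds for any number of critic backups and needs no initial Bellman inequality. The lower bound is attained by a stationary rule on deterministic chains, even with an exact critic. We also prove finite-time convergence under a weaker, nonlinear gap condition, and characterize when it guarantees a polynomial rate.

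## 1 Introduction

Actor-critic methods alternate between evaluating a policy and shifting it toward actions of high estimated value. Kumar, Ahmed, Dadashi, Schuurmans and Bellemare [4] showed that the second step allows considerable freedom. For tabular softmax policies, any update that ranks actions as the critic does, and retains a fixed fraction of each action gap, reaches an optimal policy in the limit.

Two questions must be answered before this freedom can guide algorithm design:

1. Speed: how many iterations are sufficient, whichever member of the family is used?
2. Structure: which property of an update rule secures a polynomial rate?

Later work treats particular members. Natural policy gradient has error $O(1/k)$ uniformly over MDPs [1]. So does policy mirror descent [13], including with partial evaluation [9]. These proofs rely on the update being a proximal step for a linear function of the critic. For broader families [8; 11], the guarantees we know of are asymptotic or depend on the MDP.

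In this paper we answer both questions by reducing the actor-critic iteration to a scalar recursion. We make three contributions:

1. We prove an explicit finite-time guarantee for a family larger than that of [4].
2. We find the exact worst-case rate of the original family, including its leading constant. It is slower than every power of $1/k$.
3. We show that polynomial convergence is decided by the ratio between the strongest and weakest permitted responses to a small action gap.

We first describe the update rules and state the guarantees. We then examine two instances and the MDPs that make the bounds tight.

## 2 Background

We work with a finite MDP $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma)$ with rewards in $[0,1]$ and $\gamma\in(0,1)$. A policy $\pi$ has value function $V^\pi$. Its Q-value function $Q^\pi$ is the fixed point of the monotone contraction

$$(T^\pi Q)(s,a)=\mathcal R(s,a)+\gamma\sum_{s',a'}\mathcal P(s'|s,a)\,\pi(a'|s')\,Q(s',a').$$

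The optimal values are $V^*$ and $Q^*$, and action $a$ is optimal at $s$ if $Q^*(s,a)=V^*(s)$. Policies are tabular softmax policies, $\pi_k(a|s)\propto e^{\theta_k(s,a)}$. Throughout, we write

$$\lambda=\log(1/\gamma),\qquad D=\frac{2}{(1-\gamma)^2},\qquad \Phi(t)=\exp\big(-\sqrt{2\lambda\log t}\big)\quad(t\ge1).$$

## 3 Generalized Policy Update Rules

Fix $m\in\{1,2,\dots,\infty\}$, positive state weights $d(s)$, and step-sizes $\alpha_k>0$. Starting from any $Q_0$ with values in $[0,1/(1-\gamma)]$, we iterate

$$\theta_{k+1}(s,a)=\theta_k(s,a)+\alpha_k d(s)\Delta_k(s,a),\qquad Q_{k+1}=(T^{\pi_{k+1}})^mQ_k. \tag{1}$$

The case $m=\infty$ is exact evaluation. The weights need not sum to one, so we normalize $\alpha_0=1$. We measure time by $\tau_k=\sum_{j<k}\alpha_j$ and assume

$$\tau_k\to\infty,\qquad \tau_{k+1}/\tau_k\to1. \tag{2}$$

We write $\Gamma=\sup_{k\ge1}\tau_{k+1}/\tau_k$. Constant step-sizes give $\tau_k=k$.

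**Definition 1.** *Let $f\le F$ be nondecreasing functions on $[0,\infty)$ that vanish at zero and are positive elsewhere. The updates have* gap moduli *$(f,F)$ if, for all $k,s,a,a'$,*

$$x=Q_k(s,a)-Q_k(s,a')\ge0\quad\Longrightarrow\quad f(x)\le\Delta_k(s,a)-\Delta_k(s,a')\le F(x).$$

Subject to this condition, the updates may depend arbitrarily on the history.

Theorem 1 of [4] states that $Q^{\pi_k}\to Q^*$ when the step-size is constant, $T^{\pi_0}Q_0\ge Q_0$, and the lower inequality holds with $cx$ in place of $f(x)$. The update operator there takes values in a bounded interval. If $B$ is the length of that interval, the updates have moduli

$$f(x)=\min(cx,B),\qquad F(x)=B\qquad(x>0). \tag{3}$$

Definition 1 also accommodates changing state distributions, which [4] leaves open. If $d\le d_k\le Md$, we absorb $d_k/d$ into $\Delta_k$ and replace $F$ by $MF$. This covers the on-policy distribution whenever the start distribution has full support.

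## 4 Rates of Convergence

We begin with the monotonicity argument of [4; 10], combined with the constant shift used in [9; 10]. All proofs are in the appendix.

**Lemma 1.** *Suppose that $Q_k(s,a)\ge Q_k(s,a')$ always implies $\Delta_k(s,a)\ge\Delta_k(s,a')$. There are scalars $\kappa_k$ such that $\tilde Q_k=Q_k-\kappa_k$ satisfies*

$$\tilde Q_k\le T^{\pi_{k+1}}\tilde Q_k\le\tilde Q_{k+1},\qquad \tilde Q_k\le Q^{\pi_k},\qquad V^*(s)-\tilde Q_0(s,a)\le D.$$

*If $T^{\pi_0}Q_0\ge Q_0$, one may take $\kappa_k=0$.*

Thus $e_k=\|Q^*-\tilde Q_k\|_\infty$ is nonincreasing and bounds $\|Q^*-Q^{\pi_k}\|_\infty$.

**Definition 2.** *Fix $\gamma$, $m$, $(\alpha_k)$, $(f,F)$, $\eta>0$ and $p\in(0,1/2]$. A run of (1) on a finite MDP is* admissible *if its updates have moduli $(f,F)$, its weights satisfy $d\ge\eta$, and $\pi_0$ gives the optimal actions total probability at least $p$ at every state. The worst-case error and complexity are*

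$$\mathcal E_k=\sup_{\text{admissible runs}}\|Q^*-Q^{\pi_k}\|_\infty,\qquad \mathcal N(\epsilon)=\inf\{t\ge1:\ \mathcal E_k\le\epsilon\text{ whenever }\tau_k\ge t\}.$$

The next lemma removes the MDP from the analysis. Let $\psi(z)=f(z)$ for $z\ge0$ and $\psi(z)=-F(-z)$ for $z<0$.

**Lemma 2.** *In every admissible run, $e_1\le\gamma D$. Moreover, for all $k\ge1$ and $x\ge0$,*

$$e_k\le\gamma x+\frac{\gamma D}{p}\,e^{-\eta S_k(x)},\qquad\text{where } S_k(x)=\sum_{j<k}\alpha_j\,\psi(x-e_j).$$

An action that is $x$ below optimal can gain on an optimal action only while the error exceeds $x$. Afterwards it loses ground, and $S_k(x)$ records the balance.

To state the resulting guarantee, put

$$\epsilon_i=D\gamma^{i/2}(2-\gamma^{i/2}),\qquad R_i=\frac1\eta\log\frac1{p(1-\gamma)\gamma^i}.$$

The sequence $\epsilon_i$ decreases strictly to zero. Define $N_0=0$, $N_1=1$ and

$$N_{i+2}=\Gamma N_{i+1}+\frac{R_i+\Gamma\sum_{l=1}^{i}N_lF(\epsilon_{l-1})}{f(\epsilon_i-\epsilon_{i+1})}. \tag{4}$$

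We call the moduli *doubling* if $f(2x)/f(x)$ and $F(2x)/F(x)$ are bounded for $x>0$.

**Theorem 1.** *For any gap moduli, every admissible run satisfies*

$$\|Q^*-Q^{\pi_k}\|_\infty\le e_k\le\epsilon_i\qquad\text{whenever }\tau_k\ge N_i.$$

*Suppose in addition that the moduli are doubling, and let*

$$I(\epsilon)=\frac1\lambda\int_\epsilon^1\log\frac{F(x)}{f(x)}\,\frac{dx}{x}.$$

*Then, as $\epsilon\to0$:*

1. *$\log\mathcal N(\epsilon)\le I(\epsilon)+O(\log(1/\epsilon))$.*
2. *$\mathcal N(\epsilon)$ is bounded by a polynomial in $1/\epsilon$ if and only if $I(\epsilon)=O(\log(1/\epsilon))$.*
3. *If $F(x)/f(x)\to\infty$ as $x\downarrow0$, then $\log\mathcal N(\epsilon)=(1+o(1))I(\epsilon)$.*

For the family of [4], we can identify the error itself.

**Theorem 2.** *Suppose that $f(x)/x\to c\in(0,\infty)$ and $F(x)\to B>0$ as $x\downarrow0$, as is the case for (3). Then*

$$\lim_{k\to\infty}\ \mathcal E_k\,\exp\Big(\sqrt{2\log(1/\gamma)\log\tau_k}\Big)=\frac{\sqrt\gamma}{1-\gamma}\cdot\frac Bc.$$

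The limit does not depend on $m$, $\eta$ or $p$. Exact evaluation is therefore asymptotically no better than a single backup in the worst case, and a larger constant step-size does not help. The lower bound uses runs that preserve action gaps linearly and satisfy $T^{\pi_0}Q_0=Q_0$. It consequently applies under the original conditions of [4].

On each fixed MDP, a faster phase eventually begins.

**Corollary 1.** *Let $g$ be the smallest positive value of $V^*(s)-Q^*(s,a)$, and choose $i$ with $\epsilon_i\le g/2$. Every admissible run satisfies, for $k\ge1$,*

$$\|Q^*-Q^{\pi_k}\|_\infty\le\frac{\gamma}{p(1-\gamma)^2}\exp\Big(-\eta\big[(\tau_k-\Gamma N_i)f(g/2)-\Gamma N_iF(D)\big]\Big).$$

### 4.1 Rescaled Natural Actor-Critic

Our first instance applies a continuous, strictly increasing function $\sigma$ to the critic:

$$\Delta_k(s,a)=\sigma(Q_k(s,a)).$$

The argument may also be the advantage. The identity gives natural actor-critic, and nonlinear choices appear in [2; 8].

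The arguments lie in a fixed compact interval. The smallest and largest increments of $\sigma$ over subintervals of length $x$ are therefore gap moduli, extended as constants for large $x$. Theorem 1 gives a uniform finite-time bound for every such $\sigma$. If $0<c\le\sigma'\le C$, the moduli $(cx,Cx)$ give a polynomial bound.

Hölder continuity is not enough for a polynomial guarantee over a class of updates. If $f(x)\asymp x$ and $F(x)\asymp x^\beta$ near zero, with doubling moduli and $0\le\beta<1$, then

$$\log\mathcal N(\epsilon)=(1+o(1))\,\frac{(1-\beta)\log^2(1/\epsilon)}{2\log(1/\gamma)}.$$

### 4.2 Median Actor-Critic

Our second instance adds a bonus for the better half of the actions, in the spirit of the top-half selection in [12]. For $b,c>0$, let

$$\Delta_k(s,a)=c\,Q_k(s,a)+b\,\mathbb 1\{Q_k(s,a)>\operatorname{median}Q_k(s,\cdot)\}. \tag{5}$$

This rule is stationary, treats actions symmetrically, and has moduli $(cx,\,cx+b)$ for $x>0$.

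**Proposition 1.** *Let $K<\frac{\sqrt\gamma}{1-\gamma}\frac bc$ and $v\in(0,1]$. For every large $k$ there is an admissible run of (5) with*

$$\|Q^*-Q^{\pi_k}\|_\infty\ge K\,\Phi(\tau_k).$$

*The MDP is deterministic, with $O(\sqrt{\log\tau_k})$ states and a number of actions independent of $k$. The run has $Q_0=Q^{\pi_0}$, and all its Q-values lie in $[0,v]$. Of the conditions in (2), only $\tau_k\to\infty$ is needed.*

Rule (5) thus attains the bound of Theorem 2. Any fixed positive bonus, however small, destroys the uniform $O(1/k)$ rate of natural actor-critic. Geometrically increasing step-sizes, which give mirror descent a linear rate [13], still leave (5) with worst-case error at least $e^{-O(\sqrt k)}$.

## 5 Results on Chain MDPs

All our lower bounds use *chains* with actions $0,\dots,J$. The shortest chain has an absorbing state $\bot$ with zero rewards, and one other state. At that state every action leads to $\bot$, with reward $v\in(0,1]$ for action $0$ and reward zero otherwise.

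A chain with top state $s'$ is extended by a new top state $s$ with two kinds of action:

- Action $0$, *continue*, pays zero and moves to $s'$.
- Action $j\ge1$, *exit $j$*, pays $\gamma V^*(s')-h_j$ and moves to $\bot$, where $0<h_j\le\gamma V^*(s')$.

Continuing is optimal, and all values lie in $[0,v]$. We run (1) with $d\equiv\eta$, $Q_0=Q^{\pi_0}$ and

$$\Delta_k(s,a)=\chi\big(Q_k(s,a)-Q_k(s,0)\big), \tag{6}$$

where $\chi$ is nondecreasing and $\chi(0)=0$. Extending a chain does not change the iterates at its existing states.

Let $y_k(s)=V^*(s)-V^{\pi_k}(s)$. Call $\gamma y_k(s')$ the *loss* of continuing and $h_j$ the loss of exit $j$. Then $y_k(s)$ is the expected loss under $\pi_k(\cdot|s)$. The constraint on $h_j$ holds whenever $h_j\le\gamma y_0(s')$.

The critic is exact on exits, and $Q_k\le Q^{\pi_k}$ by Lemma 1. So for every $m$,

$$\Delta_k(s,j)-\Delta_k(s,0)\ge\chi\big(\gamma y_k(s')-h_j\big). \tag{7}$$

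The pair $(s,0)$ also shows that

$$\|Q^*-Q^{\pi_k}\|_\infty\ge\gamma y_k(s'). \tag{8}$$

### 5.1 Two-Action Chains

Take $J=1$, a uniform initial policy, and

$$\chi(z)=F(z)\ \ (z>0),\qquad \chi(z)=-f(-z)\ \ (z\le0).$$

These runs are admissible. Call $(h,t)$ *attainable* if the top state of some such chain has $y_k\ge h$ whenever $\tau_k\le t$. The shortest chain attains $(v/2,1/2)$.

**Lemma 3.** *Suppose $(h,t)$ is attainable and $0<h'<\gamma h$. With $W=tF(\gamma h-h')/2$, one extension attains*

$$\Big(\frac{h'}{1+e^{-\eta W}},\ \frac{W}{f(h')}\Big).$$

Each state learns the wrong action at speed $F$ and unlearns it at speed $f$. Since $W$ grows without bound with $F$, no uniform rate is possible without an upper modulus.

The lemma also explains the form of Theorem 2. Under (3), each extension multiplies the error $h$ by about $\gamma$ and its duration by order $1/h$. An error of order $\gamma^n$ then survives for a time of about $\gamma^{-n^2/2}$.

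### 5.2 Chains with Several Exits

Two actions and a uniform initial policy already give the constant of Theorem 2 without the factor $1/(1-\gamma)$. Several exits supply that factor. We give the better exits small initial probabilities, so that they take over one at a time. The error of each state then falls in small steps, which keeps the action gap at the next state small and slows its unlearning. Appendix A.3 carries this out.

## 6 Related Work

The closest result is Theorem 1 of Kumar et al. [4], which builds on the monotone scheme of Merdivan et al. [10]. Liu et al. [9] obtain $O(1/k)$ rates for mirror descent with partial evaluation and an arbitrary initial critic. For natural actor-critic itself, their rate is sharper than our general bound. Li et al. [8] study nonlinear functions of the exact advantage, and prove convergence of the policy together with MDP-dependent linear rates. Oren et al. [11] give conditions for asymptotic convergence of general improvement operators in finite-horizon MDPs.

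Comparing each logit with that of an optimal action is familiar from local analyses of natural policy gradient [3], and Corollary 1 is a result of that type. Lemma 2 makes the comparison useful from the first iteration by grouping actions according to their current critic value.

The idea that delays compound along a chain comes from the lower bound of Li et al. [7] for softmax policy gradient and from the domino setting of Laroche and Tachet des Combes [6]. The latter authors also prove convergence of exact policy gradient updates under changing state distributions [5].

The expected and argmax actor-critic updates of [4] lie outside Definition 1, and we make no claim about them. Although Proposition 1 of [4] treats the argmax update as order-preserving, it is not. For $Q=(2,1,0)$ and $\pi=(0.1,0.8,0.1)$, it is proportional to $(0.9,-0.8,-0.1)$. Its failure to improve monotonically was observed in [6].

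## 7 Conclusion

Preserving order and action gaps guarantees convergence at a uniform rate, and Theorem 2 identifies that rate exactly. It is slow because a rule may react much more strongly to a small gap in one direction than in the other. Theorem 1 quantifies the cost of this asymmetry and shows that bounding it restores polynomial convergence. We have not determined the optimal degree in the polynomial regime, and our analysis assumes noiseless Bellman backups.

## References

[1] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] I. Danihelka, A. Guez, J. Schrittwieser, and D. Silver. Policy improvement by planning with Gumbel. *ICLR*, 2022.

[3] S. Khodadadian, P. Jhunjhunwala, S. Varma, and S. Maguluri. On the linear convergence of natural policy gradient algorithm. *IEEE CDC*, 2021.

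[4] S. Kumar, Z. Ahmed, R. Dadashi, D. Schuurmans, and M. Bellemare. Generalized policy updates for policy optimization. *NeurIPS Workshop on Optimization Foundations for Reinforcement Learning*, 2019.

[5] R. Laroche and R. Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

[6] R. Laroche and R. Tachet des Combes. Beyond the policy gradient theorem for efficient policy updates in actor-critic algorithms. *AISTATS*, 2022.

[7] G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

[8] W. Li, J. Liu, and K. Wei. ϕ-Update: A class of policy update methods with policy convergence guarantee. *ICLR*, 2025.

[9] J. Liu, W. Li, and K. Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.

[10] E. Merdivan, S. Hanke, and M. Geist. Modified actor-critics. arXiv:1907.01298, 2019.

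[11] Y. Oren, M. Zanger, P. van der Vaart, M. Çelikok, W. Böhmer, and M. Spaan. Value improved actor critic algorithms. *NeurIPS*, 2025.

[12] H. F. Song et al. V-MPO: On-policy maximum a posteriori policy optimization for discrete and continuous control. *ICLR*, 2020.

[13] L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

## A Appendix

### A.1 Proofs of the Lemmas

**Proof of Lemma 1.** Put $\kappa_0=(1-\gamma)^{-2}$, or $\kappa_0=0$ if $T^{\pi_0}Q_0\ge Q_0$, and let $\kappa_{k+1}=\gamma^m\kappa_k$. Then $\tilde Q_{k+1}=(T^{\pi_{k+1}})^m\tilde Q_k$, and

$$T^{\pi_0}\tilde Q_0-\tilde Q_0=T^{\pi_0}Q_0-Q_0+(1-\gamma)\kappa_0\ge0.$$

Also $V^*(s)-\tilde Q_0(s,a)\le(1-\gamma)^{-1}+\kappa_0\le D$.

Fix a state. The weights $w_a=e^{\alpha_kd(s)\Delta_k(s,a)}$ are ordered like $\tilde Q_k(s,a)$, so Chebyshev's sum inequality gives

$$\mathbb E_{\pi_{k+1}}[\tilde Q_k]=\frac{\mathbb E_{\pi_k}[w\,\tilde Q_k]}{\mathbb E_{\pi_k}[w]}\ge\mathbb E_{\pi_k}[\tilde Q_k].$$

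Suppose inductively that $T^{\pi_k}\tilde Q_k\ge\tilde Q_k$. Iterating this inequality gives $\tilde Q_k\le Q^{\pi_k}$. The last display gives $T^{\pi_{k+1}}\tilde Q_k\ge\tilde Q_k$, so $(T^{\pi_{k+1}})^j\tilde Q_k$ is nondecreasing in $j$. This yields $T^{\pi_{k+1}}\tilde Q_k\le\tilde Q_{k+1}\le T^{\pi_{k+1}}\tilde Q_{k+1}$ and closes the induction. □

**Proof of Lemma 2.** The function $\psi$ is nondecreasing. By Definition 1, every pair of actions satisfies

$$\Delta_j(s,a')-\Delta_j(s,a)\ge\psi\big(Q_j(s,a')-Q_j(s,a)\big).$$

Let $\mathcal B_s=\{a:V^*(s)-\tilde Q_{k-1}(s,a)\ge x\}$. For $a\in\mathcal B_s$, an optimal action $a^*$ and $j<k$, Lemma 1 gives

$$Q_j(s,a^*)-Q_j(s,a)=\tilde Q_j(s,a^*)-\tilde Q_j(s,a)\ge V^*(s)-e_j-\tilde Q_{k-1}(s,a)\ge x-e_j.$$

Summing the logit increments over $j<k$, we obtain

$$\pi_k(a|s)\,\pi_0(a^*|s)\le e^{-d(s)S_k(x)}\,\pi_0(a|s)\,\pi_k(a^*|s).$$

Now sum over $a\in\mathcal B_s$ and over all optimal $a^*$. If $S_k(x)\ge0$, this gives

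$$\pi_k(\mathcal B_s|s)\le p^{-1}e^{-\eta S_k(x)}. \tag{9}$$

If $S_k(x)<0$, then (9) is trivial. Since $\tilde Q_k\ge T^{\pi_k}\tilde Q_{k-1}$,

$$e_k\le\gamma\max_s\sum_a\pi_k(a|s)\big(V^*(s)-\tilde Q_{k-1}(s,a)\big).$$

The bracket is always at most $D$, and it is below $x$ outside $\mathcal B_s$. Both claims follow. □

**Proof of Lemma 3.** Add a state whose exit has loss $h'$. While $\tau_k\le t$, both actions have loss at least $h'$, so $y_k\ge h'$.

Now let $t<\tau_k\le W/f(h')$. The iterations $l<k$ with $\tau_l\le t$ have total step-size at least $t$. By (7), each of them favors the exit by at least $F(\gamma h-h')$. Every other iteration favors it by at least $-f(h')$. The logit of the exit therefore leads by at least

$$\eta\big(2W-\tau_kf(h')\big)\ge\eta W.$$

Its probability is at least $1/(1+e^{-\eta W})$, which proves the claim. □

### A.2 Proofs of Theorem 1 and Corollary 1

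Constants may depend on the parameters fixed in Definition 2, but never on the run. For $X\ge1$, the sum $\sum_{j:\tau_j<X}\alpha_j$ equals the first $\tau_k$ that is at least $X$. Hence (2) gives

$$\sum_{j:\tau_j<X}\alpha_j\le\Gamma X,\qquad \sum_{j:\tau_j<X}\alpha_j=(1+o(1))X\quad(X\to\infty). \tag{10}$$

**The finite-time bound.** We use induction on $i$. The cases $i=0,1$ follow from $e_0\le D=\epsilon_0$ and $e_1\le\gamma D\le\epsilon_1$.

Assume the claim up to $i+1$, and let $\tau_k\ge N_{i+2}$. The term $\psi(\epsilon_i-e_j)$ is at least

- $-F(\epsilon_{l-1})$ when $N_{l-1}\le\tau_j<N_l$ with $1\le l\le i$,
- $0$ when $N_i\le\tau_j<N_{i+1}$,
- $f(\epsilon_i-\epsilon_{i+1})$ when $\tau_j\ge N_{i+1}$.

By (10) and (4),

$$S_k(\epsilon_i)\ge(\tau_k-\Gamma N_{i+1})f(\epsilon_i-\epsilon_{i+1})-\Gamma\sum_{l=1}^iN_lF(\epsilon_{l-1})\ge R_i.$$

Lemma 2 now gives $e_k\le\gamma\epsilon_i+D(1-\gamma)\gamma^{i+1}=\epsilon_{i+2}$.

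**Part 1.** Put $G=F/f\ge1$. By doubling, $\log G$ changes by $O(1)$ when its argument changes by a bounded factor, and $\log G(\epsilon)=O(\log(1/\epsilon))$. Fix $h>0$ and $r\in(0,1)$. Comparing each term with an integral shows that, whenever $hr^n\asymp\epsilon$,

$$\sum_{l<n}\log G(hr^l)=\frac{\lambda}{\log(1/r)}\,I(\epsilon)+O(\log(1/\epsilon)). \tag{11}$$

Let $q=\sqrt\gamma$. We have $\epsilon_i\asymp q^i$ and $\epsilon_i-\epsilon_{i+1}\ge D(1-q)^2q^i$. By doubling, there is $C\ge\Gamma$ such that, for all $i\ge0$ and $1\le l\le i$,

$$F(\epsilon_{l-1})\le C^{i-l+1}F(q^i),\qquad f(\epsilon_i-\epsilon_{i+1})\ge f(q^i)/C,$$

$$R_i/f(\epsilon_i-\epsilon_{i+1})\le C^{i+1},\qquad G(q^i)\le C^2G(q^{i+1}).$$

For $\Lambda\ge2C$, set $M_i=\Lambda^i\prod_{l<i}\sqrt{G(q^l)}$. We show that $N_i\le M_i$ if $\Lambda$ is large. This is clear for $i=0,1$. Since $M_l\le\Lambda^{l-i}M_i$ for $l\le i$,

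$$\sum_{l=1}^iM_lF(\epsilon_{l-1})\le2CM_iF(q^i).$$

The induction hypothesis and (4) then give

$$N_{i+2}\le CM_{i+1}+C^{i+1}+2C^3G(q^i)M_i\le M_{i+2}\Big(\frac{C+1}{\Lambda}+\frac{2C^4}{\Lambda^2}\Big)\le M_{i+2}.$$

Take the first $i$ with $\epsilon_i\le\epsilon$. By (11) with $r=q$, we get $\log\mathcal N(\epsilon)\le\log M_i=I(\epsilon)+O(\log(1/\epsilon))$.

**Part 2.** Start from $(v/2,1/2)$ and apply Lemma 3 repeatedly with $h'=\gamma h/2$. This attains pairs $(h_i,t_i)$ with

$$h_{i+1}=\gamma h_i/4,\qquad t_{i+1}=t_i\,G(\gamma h_i/2)/2.$$

By (11), every small $h$ belongs to an attainable pair $(h,t)$ with

$$\log t\ge\frac{\lambda}{\log(4/\gamma)}\,I(h)-O(\log(1/h)). \tag{12}$$

If $(2\epsilon/\gamma,t)$ is attainable, then (8) gives $\mathcal E_k>\epsilon$ whenever $\tau_k\le t$. Hence $\mathcal N(\epsilon)\ge t/\Gamma$. A polynomial bound on $\mathcal N$ therefore forces $I(\epsilon)=O(\log(1/\epsilon))$. Part 1 gives the converse.

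**Part 3.** If $G(x)\to\infty$ as $x\downarrow0$, then $I(h)/\log(1/h)\to\infty$. So (12) implies:

$$\text{for every }A>0,\ (h,h^{-A})\text{ is attainable for all sufficiently small }h. \tag{13}$$

Fix $0<r<r'<\gamma$ and a pair $(h_0,t_0)=(h,h^{-A})$ from (13). Define

$$h_i=hr^i,\qquad W_i=t_iF((\gamma-r')h_i)/2,\qquad t_{i+1}=W_i/f(r'h_i).$$

By doubling, both $t_{i+1}/t_i$ and $W_{i+1}/W_i$ are at least $G(h_i)/C'$, for a constant $C'$ independent of $h$ and $i$.

Doubling also bounds $F$ below by a power of its argument near zero. We may therefore choose $A$ large and then $h$ small, so that $G\ge C'$ on $(0,h]$ and $r'/(1+e^{-\eta W_0})\ge r$. Then $W_i\ge W_0$ for all $i$, and Lemma 3 shows inductively that every $(h_i,t_i)$ is attainable.

As in Part 2, (11) now gives

$$\log\mathcal N(\epsilon)\ge\frac{\lambda}{\log(1/r)}\,I(\epsilon)-O(\log(1/\epsilon)).$$

Divide by $I(\epsilon)$, let $\epsilon\to0$, and then let $r\uparrow\gamma$. Part 1 gives the matching upper bound. □

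**Proof of Corollary 1.** Take $x=g$ in (9). Since $\tilde Q_{k-1}\le Q^*$, the set $\mathcal B_s$ contains every suboptimal action. Theorem 1 and (10) give

$$S_k(g)\ge(\tau_k-\Gamma N_i)f(g/2)-\Gamma N_iF(D).$$

The Bellman equations give

$$\|Q^*-Q^{\pi_k}\|_\infty\le\frac{\gamma}{1-\gamma}\max_s\sum_a\pi_k(a|s)\big(V^*(s)-Q^*(s,a)\big).$$

Each bracket is at most $1/(1-\gamma)$ and vanishes on optimal actions, so (9) completes the proof. □

### A.3 Proof of Proposition 1

We use chains with $\chi(z)=cz+b\,\mathbb 1\{z>0\}$. Splitting an action into identical copies that share its initial probability leaves all values along the run unchanged.

If we split *continue* into $J+1$ copies, the median of the $2J+1$ action values is $Q_k(s,0)$. Rules (5) and (6) then differ by a constant at each state and generate the same policies. It therefore suffices to study (6).

**Parameters.** Fix $J\ge1$ and $\delta\in(0,1)$. For $1\le j\le J$, set

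$$\xi_j=(j-1)(1+\delta),\qquad w_j=(1-\delta)\frac{b}{c\sqrt\gamma}\sum_{l=j}^J\gamma^{\xi_l},\qquad w_{J+1}=0.$$

Choose $J$ large and $\delta$ small enough that $\gamma w_1>K$. For a large number $u_0$, define

$$u_i=u_0+i\lambda,\qquad \beta_i=1+e^{-u_i},\qquad h_{i,j}=\beta_iw_je^{-u_i},$$

$$t_{i,j}=\exp\Big(\frac{u_i^2-u_0^2}{2\lambda}+u_0+\xi_ju_i\Big).$$

The losses $h_{i,j}$ decrease in $j$, and the times $t_{i,j}$ increase in $j$. For $i\ge1$ we have $t_{i,j}/t_{i-1,j}=e^{u_i}\gamma^{1/2-\xi_j}$. It follows that

$$c\,(h_{i,j}-h_{i,j+1})\,t_{i,j}=(1-\delta)\beta_i\,b\,t_{i-1,j}. \tag{14}$$

For $u_0\ge\lambda$, we also have

$$t_{i,j}=O(e^{-\delta u_i})\,t_{i-1,j+1}\quad(j<J),\qquad t_{i-1,j}\ge e^{u_{i-1}}\quad(j\le J), \tag{15}$$

with constants independent of $i$ and $u_0$.

For every sufficiently large $u_0$, we construct successive top states $s_0,s_1,\dots$ such that

$$\gamma y_k(s_i)>h_{i+1,j}\qquad\text{whenever }\tau_k\le t_{i,j},\quad 1\le j\le J. \tag{16}$$

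**Base case.** Apply (13) to the moduli $(cx,\,cx+b)$, whose two-action rule is the present $\chi$. The proof of (13) did not use the second condition in (2).

Since $t_{0,J}=e^{(1+\xi_J)u_0}$, the pair $(3w_1e^{-u_0},t_{0,J})$ is attainable for large $u_0$. Let $s_0$ be the top of an attaining chain, with each exit split into $J$ copies. Then (16) holds for $i=0$, because $\beta_1<3$.

**Inductive step.** Add $s_i$ above $s_{i-1}$, with exit losses $h_{i,1},\dots,h_{i,J}$. These are permitted by (16) for $i-1$ at $k=0$. Put $\mu=u_i+\log(2J/(1-\gamma))$. Give *continue* the initial logit $0$ and exit $j$ the initial logit $-L_j$, where

$$L_1=\log J,\qquad L_{j+1}=L_j+\eta(b+c)\,t_{i,j}+\mu.$$

The optimal action then has initial probability at least $1/2$.

Fix $j$ and $k$ with $\tau_k\le t_{i,j}$. We claim that the logit of exit $j$ leads that of every action with loss below $h_{i,j}$ by at least $\mu$.

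Consider first the exits $j'>j$. Since Q-values lie in $[0,1]$, a difference of logits changes by at most $\eta(b+c)\tau_k$ over $k$ iterations. The claim follows from $L_{j'}\ge L_{j+1}$.

Consider next *continue*. By induction, its loss exceeds $h_{i,j}$ up to time $t_{i-1,j}$, so we may assume $\tau_k>t_{i-1,j}$. Its loss is at least $h_{i,j+1}$ up to time $t_{i,j}$. For $j<J$ this follows from induction and (15), and for $j=J$ it is trivial.

By (7), iterations of total step-size at least $t_{i-1,j}$ favor exit $j$ over *continue* by at least $b$. All the other iterations before $k$ favor it by at least $-c(h_{i,j}-h_{i,j+1})$. By (14), the lead of exit $j$ is therefore at least

$$\eta b\,t_{i-1,j}\big(1-(1-\delta)\beta_i\big)-L_j. \tag{17}$$

As $u_0\to\infty$, the bracket tends to $\delta$ uniformly in $i$. By (15), also uniformly in $i$,

$$L_j+\mu\le\log J+J\mu+\eta(b+c)\sum_{l<j}t_{i,l}=o(t_{i-1,j}).$$

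Thus (17) is at least $\mu$ for large $u_0$, which proves the claim.

At most $J$ actions have loss below $h_{i,j}$. Their total probability is at most

$$Je^{-\mu}=\frac{(1-\gamma)e^{-u_i}}2<1-\frac{\beta_{i+1}}{\beta_i}.$$

Hence $\gamma y_k(s_i)>\gamma h_{i,j}\beta_{i+1}/\beta_i=h_{i+1,j}$, which is (16).

**Choosing the length.** Fix $\bar u$ such that the construction works for all $u_0\ge\bar u-\lambda$. Given a large $k$, choose $n$ and $u_0\in[\bar u-\lambda,\bar u]$ with

$$u_n=\sqrt{2\lambda\log\tau_k+\bar u^2}.$$

Then $t_{n,1}\ge\tau_k$. On the chain with top state $s_{n+1}$, (8) and (16) give

$$\|Q^*-Q^{\pi_k}\|_\infty>\gamma w_1e^{-u_n}=(1-o(1))\,\gamma w_1\Phi(\tau_k).$$

This exceeds $K\Phi(\tau_k)$ for large $k$. The base chain has bounded length, and $n=O(\sqrt{\log\tau_k})$. □

For $J=1$, the run of (6) has two actions and a uniform initial policy, and $\gamma w_1=(1-\delta)\sqrt\gamma\,b/c$. This is the two-action bound mentioned in Section 5.2.

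### A.4 Proof of Theorem 2

Write $K^*=\frac{\sqrt\gamma}{1-\gamma}\frac Bc$.

**Lower bound.** Take $c'>c$ and $0<b<B$. Choose $v\in(0,1]$ so small that $f(x)\le c'x$ and $c'x+b\le F(x)$ on $(0,v]$. The runs of Proposition 1 with parameters $b,c',v$ are then admissible for $(f,F)$. Letting $c'\downarrow c$ and $b\uparrow B$ gives $\liminf_k\mathcal E_k/\Phi(\tau_k)\ge K^*$.

**Upper bound.** Fix $K>K^*$, so that

$$2\nu:=cK\,\frac{1-\gamma}{\gamma}-\frac B{\sqrt\gamma}>0.$$

Let $t_0$ be large. By the finite-time bound of Theorem 1, there is $N\ge1$ such that every admissible run has $e_k\le K\Phi(t_0)$ whenever $\tau_k\ge N$. We prove by induction on $k$ that

$$e_k\le K\,\Phi(\tau_k/N)\qquad\text{whenever }\tau_k\ge N. \tag{18}$$

This holds for $\tau_k\le Nt_0$ by the choice of $N$. Otherwise, put

$$t=\tau_k/N>t_0,\qquad u=\sqrt{2\lambda\log t},\qquad x=Ke^{-u+\lambda-1/u^2}.$$

Below, $o(1)$ tends to zero as $t_0\to\infty$, uniformly over $t>t_0$, $N\ge1$ and the run. We bound three groups of terms in $S_k(x)$, using (10) for their total step-size.

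*Terms with $\tau_j<N$.* These contribute at least $-\Gamma NF(D)$. This equals $-o(1)\,\tau_ke^{-u}$, because $te^{-u}\to\infty$.

*Terms with $\tau_j\ge N$ and $e_j>x$.* The induction hypothesis forces

$$\tau_j<N\exp\frac{(u-\lambda+u^{-2})^2}{2\lambda}=(1+o(1))\frac{\tau_ke^{-u}}{\sqrt\gamma}.$$

Each such term has $\psi(x-e_j)\ge-F(K\Phi(t_0))=-(B+o(1))$. Together they contribute at least

$$-\big(B/\sqrt\gamma+o(1)\big)\,\tau_ke^{-u}.$$

*Terms with $\tau_j\ge\tau_k/u$.* Here $\tau_j\ge N$, so $e_j\le K\Phi(t/u)=(1+o(1))Ke^{-u}<x$. Therefore

$$\psi(x-e_j)\ge\Big(cK\,\frac{1-\gamma}{\gamma}-o(1)\Big)e^{-u}.$$

Their total step-size is at least $(1-\Gamma/u)\tau_k$.

All remaining terms are nonnegative. For large $t_0$ we thus have $S_k(x)\ge\nu\tau_ke^{-u}\ge\nu te^{-u}$, and Lemma 2 gives

$$e_k\le Ke^{-u}e^{-1/u^2}+\frac{\gamma D}{p}\exp\Big(-\eta\nu\,e^{u^2/(2\lambda)-u}\Big).$$

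For large $t_0$, the second term is smaller than $Ke^{-u}(1-e^{-1/u^2})$. Hence $e_k\le Ke^{-u}=K\Phi(t)$, which proves (18).

Finally, $N$ is independent of the run and $\Phi(\tau_k/N)/\Phi(\tau_k)\to1$. So $\limsup_k\mathcal E_k/\Phi(\tau_k)\le K$, and letting $K\downarrow K^*$ completes the proof. □
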